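# A CUBIC LAW FOR COMBINED STOCHASTIC CONTROL AND IMPULSE CONTROL WITHOUT A FIXED COST

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider discounted combined stochastic control and impulse control on $\mathbf R^n$, with uniformly elliptic noise and bounded Lipschitz data. Let an intervention of size $r$ cost $c(r)$, where $c$ is nondecreasing, lower semicontinuous and unbounded, with slope $k=\liminf_{r\to0}c(r)/r>0$. We prove that optimal controls exist for all running costs if and only if the volume discount $kr-c(r)$ is not bounded above by a multiple of $r^3$. Under this condition we give a dimension-free lower bound for the size of optimal interventions. It is sharp for Brownian motion as the discount rate tends to zero. For suitably smooth costs depending on the state and the direction, we prove existence when merging two interventions of size at least $r$ saves much more than $r^3$ for small $r$.

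## 1. Introduction

Imagine a company that holds stocks of $n$ commodities. The stocks fluctuate randomly, and the company can influence their drift and volatility. It can also correct them at any moment by a shipment. The carrier charges no fixed fee, but offers a volume discount: a small shipment of size $r$ costs $kr-\beta r^q$, where $q>1$ and $\beta>0$. Should the company ship in separate lots, or will it always gain by shipping smaller amounts more often? If it uses lots, how small can they be?

This is a combined stochastic control problem in the sense of Brekke and Øksendal [BØ]. An unusual feature of their verification theorem is that the intervention cost may vanish ([BØ, Remark 2.2]). In return they must assume that the intervention times of the candidate strategy do not accumulate ([BØ, (3.16)]). They verify this only for costs locally bounded away from zero ([BØ, Remark 3.2]). Some condition is needed: under purely proportional costs the best policy typically reflects the state at a barrier, and no impulse control is optimal.

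Our aim is to find the exact borderline. We work on $\mathbf R^n$ with discounting, uniformly elliptic noise and bounded Lipschitz data. Let the cost $c(r)$ depend only on the size $r$ of the intervention, and be nondecreasing, lower semicontinuous and unbounded, with $k=\liminf_{r\to0}c(r)/r>0$. We show that, for any given dynamics, optimal controls exist for all running costs if and only if

$$\sup_{r>0}\frac{kr-c(r)}{r^3}=\infty. \tag{1.1}$$

So the company is sure to have an optimal policy in lots exactly when $q<3$.

The result is quantitative. Take Brownian motion with volatility $\sigma_0$ and a running cost with Lipschitz constant $F$. If

$$\frac{c(r)}{r}+\frac{Fr^2}{12\sigma_0^2}$$

takes a value below $k$, then no optimal intervention is smaller than the least minimizer of this expression, in any dimension. The constant 12 cannot be improved. In Section 4 we prove a sufficient condition, with the same exponent, for costs that depend on the state and the direction and satisfy natural second derivative bounds.

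The general theory of impulse control is built on a positive fixed cost; see [BL], [P], [GW], [C], [BCS]. Letting that cost tend to zero leads to singular control [MR]. The two regimes are solved for one-dimensional Brownian motion in [HST] and [HT], and concave ordering costs have long been studied in inventory theory [Po]. When $k=\infty$, it is elementary that a Lipschitz value function excludes small interventions. We know of no earlier criterion that decides the case $k<\infty$. For a fixed cost, our lower bound is the cube root formula of Miller and Orr [MO], which thus becomes an inequality valid in all dimensions.

The proof in Section 3 uses the reflection coupling of [LR], in the form given in [PW]. Comparing a modulus of continuity with a one-dimensional solution is an idea from [IL] and [AC]. Section 4 uses the Krylov–Safonov estimate [KS] and an induction on the size of the interventions.

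## 2. Combined stochastic control without a fixed cost

Between interventions the state $X_t\in\mathbf R^n$ satisfies

$$dX_t=b(X_t,u_t)dt+\sigma(X_t,u_t)dB_t+\sigma_0\,dB^0_t. \tag{2.1}$$

Here $B$ and $B^0$ are independent Brownian motions, $B^0$ is $n$-dimensional, $\sigma_0>0$, and $u_t$ takes values in a compact metric space $U$. The coefficients $b,\sigma$ and the running cost $f$ are bounded and continuous on $\mathbf R^n\times U$, and Lipschitz in $x$ uniformly over $U$. Every uniformly elliptic system with such coefficients can be written in this form: subtract a small multiple of the identity from its diffusion matrix and take the square root.

We write $L^\alpha$ for the generator of (2.1) under the constant control $\alpha$. Let $F$ be a Lipschitz constant of $f$ in $x$, and let $\Lambda\ge0$ satisfy

$$\langle x-y,\,b(x,\alpha)-b(y,\alpha)\rangle+\tfrac12|\sigma(x,\alpha)-\sigma(y,\alpha)|^2\le\Lambda|x-y|^2 \tag{2.2}$$

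for all $x,y,\alpha$, with the Hilbert–Schmidt norm on matrices.

**DEFINITION 2.1.** A *control* $w$ consists of a filtered probability space carrying $(B,B^0)$, a progressively measurable process $u$, stopping times $\tau_1\le\tau_2\le\dots\le\infty$ with

$$\tau_j\to\infty\quad\text{a.s.}, \tag{2.3}$$

and nonzero $\mathcal F_{\tau_j}$-measurable impulses $\zeta_j$. At time $\tau_j$ the state moves from $X_j^-$ to $X_j^+=X_j^-+\zeta_j$. We call $|\zeta_j|$ the *size* of the intervention.

Moving from $x$ to $y$ costs $C(x,y)\in[0,\infty]$, where $C$ is Borel. Given $\lambda>0$, put

$$J^w(x)=E^x\Big[\int_0^\infty e^{-\lambda t}f(X_t,u_t)dt+\sum_{j\ge1}e^{-\lambda\tau_j}C(X_j^-,X_j^+)\Big],\qquad \Phi(x)=\inf_wJ^w(x). \tag{2.4}$$

Terms with $\tau_j=\infty$ are zero. We minimize costs, so signs are opposite to those in [BØ]. Note that $|\Phi|\le\|f\|_\infty/\lambda$. Let $\Phi^r$ be the infimum over the controls whose interventions all have size at least $r$.

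We use Bellman's principle in the following standard form (see [K], [ET]). If $\phi$ is the value function for some intervention cost and is continuous, then

$$e^{-\lambda t}\phi(X_t)+\int_0^te^{-\lambda s}f(X_s,u_s)ds$$

is a submartingale along every solution of (2.1). It expresses that one may wait until time $t$ and then continue almost optimally.

Let $\phi$ be any bounded continuous function with this submartingale property, and suppose that

$$W_\phi(x,y):=C(x,y)+\phi(y)-\phi(x)\ge0\quad\text{for }x\ne y.$$

This inequality always holds for $\phi=\Phi$, and we write $W=W_\Phi$. Telescoping as in the proof of [BØ, Theorem 3.1] and using (2.3), we obtain

$$J^w(x)-\phi(x)=\sum_{j\ge0}I_j+E^x\sum_{j\ge1}e^{-\lambda\tau_j}W_\phi(X_j^-,X_j^+). \tag{2.5}$$

Here $I_j\ge0$ is the expected increment of the submartingale between the $j$-th and $(j+1)$-st interventions, with $\tau_0=0$. In particular, if $\Phi$ is continuous, an optimal control a.s. uses only moves with $W=0$.

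**LEMMA 2.2.** Suppose that $\Phi$ is continuous and $W(x,y)\ge\eta>0$ whenever $0<|x-y|<r$. Then $\Phi=\Phi^r$.

*Proof.* Let $\theta$ be the time of the first intervention of $w$ of size less than $r$. By (2.5), $\eta Ee^{-\lambda\theta}\le J^w(x)-\Phi(x)$. Cancelling this intervention and all later ones raises the cost by at most $2\lambda^{-1}\|f\|_\infty Ee^{-\lambda\theta}$. Apply this along a minimizing sequence. □

The next lemma is the classical construction of an optimal strategy. It becomes available once small interventions are known to be unnecessary.

**LEMMA 2.3.** Suppose that $\Phi$ is continuous and $\Phi=\Phi^r$ for some $r>0$. Suppose that $C$ is lower semicontinuous on $\{|x-y|\ge r\}$ and that $C(x,y)\ge c_0(|x-y|)$, where $c_0$ is positive, nondecreasing and unbounded on $(0,\infty)$. Put

$$\mathcal M\Phi(x)=\min_{|y-x|\ge r}\{C(x,y)+\Phi(y)\},\qquad D=\{\Phi<\mathcal M\Phi\}.$$

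Then from every starting point there is an optimal control of the following form. In $D$ it uses a Borel feedback $\hat u(X_t)$. Outside $D$ it moves the state to a minimizer in $\mathcal M\Phi$.

*Proof.* The minimum is attained and admits a Borel selection. The function $\mathcal M\Phi$ is lower semicontinuous, so $D$ is open.

Take an open ball whose closure lies in $D$, and let $\rho$ be its exit time. Every move of size at least $r$ from the closed ball has $W\ge\eta$ for some $\eta>0$. Along a minimizing sequence for $\Phi^r=\Phi$, (2.5) therefore gives $I_0\to0$ and $E[e^{-\lambda\tau_1};\tau_1\le\rho]\to0$. Together with Bellman's principle this shows that, in the ball,

$$\Phi(x)=\inf_uE^x\Big[\int_0^\rho e^{-\lambda t}f(X_t,u_t)dt+e^{-\lambda\rho}\Phi(X_\rho)\Big], \tag{2.6}$$

where $X$ solves (2.1) without interventions.

By [S], the equation

$$\min_{\alpha\in U}\{L^\alpha v-\lambda v+f(\cdot,\alpha)\}=0 \tag{2.7}$$

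has a solution that is $C^2$ in the ball, continuous on its closure and equal to $\Phi$ on the boundary. By [K, Theorem 2.6.1], equation (2.1) has a weak solution under every Borel feedback. Itô's formula, applied to arbitrary controls and to a Borel minimizer in (2.7), identifies $v$ with the right side of (2.6). Hence $\Phi$ is a $C^2$ solution of (2.7) in $D$.

Let $\hat u$ be a Borel minimizer in (2.7) for $v=\Phi$, extended by a constant outside $D$. Run a weak solution until it is outside $D$, intervene as described, and repeat. By Itô's formula, for every $m$,

$$\Phi(x)=E^x\Big[\int_0^{\tau_m}e^{-\lambda t}f\,dt+\sum_{j\le m}e^{-\lambda\tau_j}C(X_j^-,X_j^+)+e^{-\lambda\tau_m}\Phi(X_m^+)\Big].$$

Each intervention costs at least $c_0(r)$, so $E\sum_je^{-\lambda\tau_j}<\infty$. This proves (2.3). Letting $m\to\infty$ proves optimality. □

**REMARK 2.4.** This is the strategy of [BØ, Theorem 3.1 b)], with the intervention operator restricted to sizes at least $r$. Unlike [BØ], we do not require the equation with feedback $\hat u$ to have a unique weak solution, and we do not consider exit from a domain.

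## 3. The cubic law

In this section, except in Remark 3.5, $C(x,y)=c(|x-y|)$. The function $c:(0,\infty)\to(0,\infty)$ is nondecreasing, lower semicontinuous and unbounded, and

$$k=\liminf_{r\to0}c(r)/r\in(0,\infty].$$

For $H>0$ define

$$\ell=\ell(H)=\inf_{r>0}\Big\{\frac{c(r)}r+\frac{Hr^2}{12\sigma_0^2}\Big\},\qquad \omega(r)=\ell r-\frac{Hr^3}{12\sigma_0^2}. \tag{3.1}$$

Then $\ell$ is finite, $0<\ell\le k$ and $\omega\le c$. Moreover,

$$\ell(H)<k\iff kr-c(r)>\frac{Hr^3}{12\sigma_0^2}\ \text{ for some }r>0. \tag{3.2}$$

When $\ell<k$, the infimum in (3.1) has a least minimizer $s=s(H)>0$, and

$$\omega<c\ \text{ on }(0,s),\qquad\omega(s)=c(s),\qquad 0\le\omega'\le\ell\ \text{ on }[0,s]. \tag{3.3}$$

For the last assertion, note that $\omega$ is concave and that $\omega(r)\le c(r)\le c(s)=\omega(s)$ for $0<r\le s$.

**THEOREM 3.1 (The smallest optimal intervention)**

Suppose that $H\ge F+\Lambda\ell(H)$ and $\ell(H)<k$. Let $s=s(H)$.

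a) If $|x-y|\le s$, then $|\Phi(x)-\Phi(y)|\le\omega(|x-y|)$. In particular $\Phi$ has Lipschitz constant at most $\ell$.

b) Every intervention of every optimal control has size at least $s$, almost surely.

c) $\Phi=\Phi^s$, and from every starting point there is an optimal control of the form in Lemma 2.3.

If $b$ and $\sigma$ do not depend on $x$, one may take $\Lambda=0$ and $H=F$.

*Proof.* a) Let $0<|x-y|<s$. Take any control $w$ from $y$, with state $Y$. We construct a control from $x$ on the same filtered space, with state $X=Y-Z$.

Let $Z_0=y-x$, write $e_t=Z_t/|Z_t|$, and solve

$$dZ_t=[b(Y_t,u_t)-b(Y_t-Z_t,u_t)]dt+[\sigma(Y_t,u_t)-\sigma(Y_t-Z_t,u_t)]dB_t+2\sigma_0e_te_t^TdB^0_t$$

up to the exit time $\tau$ of $R_t=|Z_t|$ from $(0,s)$. The coefficients are bounded, and locally Lipschitz in $Z\ne0$, so there is a unique continuous solution up to $\tau$. Put

$$\tilde B^0_t=\int_0^t\big(I-2\chi_{\{t'<\tau\}}e_{t'}e_{t'}^T\big)dB^0_{t'}.$$

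By Lévy's theorem $(B,\tilde B^0)$ is a Brownian motion. Up to time $\tau$, the process $X$ solves (2.1) with this noise, with the same $u$ and the same impulses as $Y$.

If $R_\tau=0$, the two states have met. If $R_\tau=s$, give $X$ the additional impulse $Z_\tau$, at cost $c(s)=\omega(s)$. In both cases let $X=Y$ afterwards. This defines a control $\tilde w$. The copied impulses cost the same for both processes, so

$$J^{\tilde w}(x)\le J^w(y)+E\Big[F\int_0^\tau R_t\,dt+\omega(R_\tau)\chi_{\{\tau<\infty\}}\Big]. \tag{3.4}$$

By Itô's formula and (2.2), the drift of $R$ is at most $\Lambda R$, and its quadratic variation grows at rate at least $4\sigma_0^2$. Since $\omega''\le0$ and $0\le\omega'\le\ell$, the drift of $\omega(R)$ is at most

$$\ell\Lambda R+2\sigma_0^2\omega''(R)=(\ell\Lambda-H)R\le-FR.$$

As $\omega\ge0$ on $[0,s]$, localization and Fatou's lemma bound the expectation in (3.4) by $\omega(|x-y|)$. Taking the infimum over $w$ gives $\Phi(x)-\Phi(y)\le\omega(|x-y|)$. Interchange $x$ and $y$. The case $|x-y|=s$ follows from $\omega(s)=c(s)$.

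b) By a) and (3.3), $W(x,y)>0$ when $0<|x-y|<s$. Apply (2.5).

c) The only impulse added in a) has size $s$. Hence a) also holds for $\phi=\Phi^s$. It follows that $\phi(x)-\phi(y)\le c(|x-y|)$ when $0<|x-y|<s$. For $|x-y|\ge s$ this holds because the move is allowed in $\Phi^s$. Thus (2.5) applies to $\phi$ and gives $J^w\ge\Phi^s$ for every control $w$. So $\Phi=\Phi^s$, and Lemma 2.3 applies. □

**THEOREM 3.2 (Sharpness)**

Let the dynamics (2.1), the discount rate $\lambda$, and numbers $H,\varepsilon>0$ be given. There are a running cost $f$ as in Section 2 and a closed slab $S\subset\mathbf R^n$ with the following properties.

a) If $\ell(H)<k$, then from every point of $S$ there is an optimal control that intervenes infinitely often, always with size exactly $s(H)$.

b) If $\ell(H)=k$, then there is no optimal control from any point of $S$.

In both cases the Lipschitz constant of $\Phi$ is at least $\ell(H)$. If $b=0$ and $\sigma=0$, then $f$ depends only on $x$ and has Lipschitz constant at most $H+\lambda\ell(H)+\varepsilon$.

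*Proof.* Put $a=\sigma_0\sqrt{\ell/H}$ and

$$h(t)=\ell t-\frac{Ht^3}{3\sigma_0^2},\qquad -a\le t\le a.$$

Let $\pi$ be the $4a$-periodic function with $\pi(t)=t$ on $[-a,a]$ and $\pi(t)=2a-t$ on $[a,3a]$. Define $\phi(x)=h(\pi(x_1))$. Since $h'(\pm a)=0$, the function $\phi$ is $C^2$, and $\partial_1^2\phi=-2H\pi(x_1)/\sigma_0^2$ is Lipschitz.

Among intervals of length $r$, the increment of $h$ is largest on $[-r/2,r/2]$, where it equals $\omega(r)$. Since $\pi$ is 1-Lipschitz, $\omega\le c$ and $c$ is nondecreasing, we get $W_\phi\ge0$.

Let $d=s/2$ in case a) and $d=0$ in case b). By (3.3), $d\le a$. Put

$$S=\{-2a-d\le x_1\le d\},\qquad g=\min(1,\operatorname{dist}(\cdot,S)),\qquad f(x,\alpha)=\lambda\phi-L^\alpha\phi+\varepsilon g.$$

This is a running cost as in Section 2. If $b=0$ and $\sigma=0$, then $f=\lambda\phi+H\pi(x_1)+\varepsilon g$, which has the stated Lipschitz constant. By Itô's formula, (2.5) becomes

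$$J^w(x)-\phi(x)=\varepsilon E^x\int_0^\infty e^{-\lambda t}g(X_t)dt+E^x\sum_je^{-\lambda\tau_j}W_\phi(X_j^-,X_j^+). \tag{3.5}$$

In particular $\Phi\ge\phi$.

Start in $S$ and keep $u$ constant. Whenever the state is on $\partial S$, push it perpendicularly into $S$ by a distance $\eta$, where $\eta=s$ in case a) and $0<\eta<a$ in case b). Call this strategy $w_\eta$. On either face of $S$ the push changes $\pi(x_1)$ from $d$ to $d-\eta$, so it lowers $\phi$ by

$$\Delta=h(d)-h(d-\eta)>0.$$

Telescoping over the first $m$ interventions gives $\Delta\,E\sum_{j\le m}e^{-\lambda\tau_j}\le M$, where $M=2\|\phi\|_\infty+\|f\|_\infty/\lambda$. Thus (2.3) holds, and by (3.5)

$$0\le J^{w_\eta}(x)-\phi(x)\le M\big(c(\eta)/\Delta-1\big). \tag{3.6}$$

a) Here $\Delta=\omega(s)=c(s)$, so $w_s$ is optimal and $\Phi=\phi$ on $S$. By ellipticity the state reaches $\partial S$ again after each push.

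b) Here $\Delta=h(\eta)=k\eta+O(\eta^3)$. Choose $\eta\to0$ along a sequence with $c(\eta)/\eta\to k$. Then (3.6) gives $\Phi=\phi$ on $S$.

We claim that $W_\phi(x,y)>0$ for all $x\in S$ and $y\ne x$. This is clear if $\phi(y)\ge\phi(x)$. Otherwise $-a\le\pi(y_1)<\pi(x_1)\le0$. Put $r=\pi(x_1)-\pi(y_1)$. Since $h'$ increases on $[-a,0]$,

$$\phi(x)-\phi(y)\le h(r)<\omega(r)\le c(r)\le c(|x-y|),$$

which proves the claim.

By (3.5), an optimal control from a point of $S$ would never intervene while in $S$, and would spend zero time outside $S$. But a solution of (2.1) leaves the closed slab $S$ almost surely. By continuity it then spends positive time outside $S$ before the first intervention. This is a contradiction.

Finally, in both cases $\Phi=\phi$ on $S$ and $\partial_1\phi=\ell$ on $\{x_1=0\}\subset S$. So the Lipschitz constant of $\Phi$ is at least $\ell$. □

Letting $\lambda,\varepsilon\to0$ in Theorem 3.2 shows that, for Brownian motion, the constant 12 in Theorem 3.1 cannot be increased.

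**COROLLARY 3.3 (The cubic law)**

Fix any dynamics (2.1) and any $\lambda>0$. An optimal control exists from every starting point, for every running cost $f$ as in Section 2, if and only if

$$\sup_{r>0}\frac{kr-c(r)}{r^3}=\infty.$$

The supremum is understood to be infinite when $k=\infty$.

*Proof.* By (3.2), the condition says that $\ell(H)<k$ for all $H$. If it fails, apply Theorem 3.2 b). If it holds, choose $r>0$ with $\Lambda r^2\le6\sigma_0^2$. Then $\Lambda\ell(H)\le\Lambda c(r)/r+H/2$. So $H\ge F+\Lambda\ell(H)$ for large $H$, and Theorem 3.1 c) applies. □

**REMARK 3.4.** For a fixed plus proportional cost $c(r)=\kappa+k_0r$ we have

$$s(H)=(6\kappa\sigma_0^2/H)^{1/3}.$$

This is the size of the downward transfer in the cash management model of [MO], with $H$ as the holding cost rate.

If $c(r)=kr-\beta r^q$ near $0$, with $\beta>0$ and $q>1$, the condition of Corollary 3.3 holds exactly when $q<3$. In that case, for large $H$,

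$$s(H)=\big(6(q-1)\beta\sigma_0^2/H\big)^{1/(3-q)}.$$

The condition also holds for every cost that is $C^2$ up to the origin with $c(0)=0$ and $c''(0)<0$. Thus an arbitrarily small quadratic discount suffices to produce optimal policies in lots.

**REMARK 3.5.** If $b$ and $\sigma$ do not depend on $x$, the coupling handles any cost $C(x,y)=\tilde c(y-x)$ with values in $[0,\infty]$ and $\tilde c(0)=0$. This includes one-sided costs and costs charged coordinate by coordinate.

Fix a unit vector $e$ and put $\Psi(r)=Fr^3/(12\sigma_0^2)$. Let $\psi_e$ be the convex envelope on $[0,\infty)$ of $\tilde c(re)+\Psi(r)$. Then

$$\Phi(x)-\Phi(x+re)\le\psi_e(r)-\Psi(r).$$

Indeed, now $Z_t=R_te$ with $R_t=r+2\sigma_0\,e\cdot B_t^0$. Stop when $R$ leaves an interval $(r_1,r_2)\subset(0,\infty)$ containing $r$, and merge the two states at cost $\tilde c(R_\tau e)$. We have $ER_\tau=r$ and $FE\int_0^\tau R_t\,dt=E\Psi(R_\tau)-\Psi(r)$. Taking the infimum over $r_1,r_2$ gives the claim.

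Here $\Phi$ is Lipschitz with constant $F/\lambda$, so (2.5) applies. Hence an optimal control uses an impulse $re$ only where $\tilde c(re)+\Psi(r)$ touches its convex envelope.

## 4. Costs depending on the state and the direction

When the cost depends on the state, one process can no longer copy the impulses of another at the same price. We therefore need a different argument.

Write $C(x,y)=c(x,y-x)$. We assume that

$$C\text{ is Lipschitz},\qquad C(x,x)=0,\qquad C(x,y)\ge c_0(|x-y|), \tag{4.1}$$

with $c_0$ as in Lemma 2.3. We also assume that $c(x,\zeta)$ is $C^2$ for $0<|\zeta|<1$, and that there

$$|\nabla_xc|+|D_x^2c|\le L|\zeta|,\qquad|\nabla_x\nabla_\zeta c|\le L,\qquad|D^2_\zeta c|\le L/|\zeta|. \tag{4.2}$$

We take $L$ large enough to bound $b$, $\sigma$ and the Lipschitz constants of $b,\sigma,f,C$.

The role of the volume discount is played by the *saving from merging* two interventions:

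$$\Gamma(r)=\inf\{C(x,p)+C(p,y)-C(x,y):\ |x-p|\ge r,\ |p-y|\ge r\}. \tag{4.3}$$

**THEOREM 4.1 (The cubic law for general costs)**

Assume (4.1) and (4.2). There are constants $A,s_0>0$, depending only on $n,\sigma_0,\lambda$ and $L$, with the following property. Suppose that, for some $s_*\in(0,s_0]$,

$$\Gamma(r)\ge Ar^3\quad\text{for all }0<r\le s_*. \tag{4.4}$$

Then:

a) $\Phi(x)-\Phi(y)\le C(x,y)-|x-y|^3$ whenever $|x-y|\le s_*$.

b) Every intervention of every optimal control has size greater than $s_*$, almost surely.

c) $\Phi=\Phi^{s_*}$, and from every starting point there is an optimal control of the form in Lemma 2.3.

In particular, these conclusions hold for some $s_*>0$ if $\Gamma(r)/r^3\to\infty$ as $r\to0$.

We use the following estimate of Krylov and Safonov [KS]. Consider an Itô process whose drift and diffusion coefficient obey the bounds of (2.1). There is $\delta>0$, depending only on $n,\sigma_0,L$, such that for $0<s\le1$:

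(KS) If the process starts in a closed ball of radius $s$, and $Q$ is a closed subset of this ball with at least half its volume, then with probability at least $\delta$ the process hits $Q$ before leaving the concentric ball of radius $2s$.

*Proof of Theorem 4.1.* We add a fixed cost $\kappa>0$ and prove estimates that do not depend on it. Let $\Phi_\kappa$ be the value function for the cost $\kappa+C$, and put

$$W_\kappa(x,y)=\kappa+C(x,y)+\Phi_\kappa(y)-\Phi_\kappa(x)\ge0.$$

**Step 1. Two properties of $\Phi_\kappa$.** First, $\Phi_\kappa$ is uniformly continuous. Given a control from $y$ and a time $T$, use the same noise and the same $u$ from $x$. If $\tau_1\le T$, move to the same point $X_1^+$ at time $\tau_1$ and follow the given control afterwards. Otherwise never intervene. The additional cost is at most $N_T|x-y|+2\lambda^{-1}\|f\|_\infty e^{-\lambda T}$, with $N_T$ independent of the control and of $x,y$.

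Second, $\Phi_\kappa\downarrow\Phi$ as $\kappa\downarrow0$. Indeed, keeping only the first $m$ interventions of a control $w$ gives

$$\Phi_\kappa(x)\le J^w(x)+m\kappa+2\lambda^{-1}\|f\|_\infty Ee^{-\lambda\tau_{m+1}}.$$

Let $\kappa\to0$ and then $m\to\infty$.

**Step 2. Passing from one size to the next.** We claim that, if $A$ is large and $s_0$ is small, then for $0<s\le s_*$,

$$\Phi_\kappa=\Phi_\kappa^{s/2}\quad\Longrightarrow\quad W_\kappa(x,y)>s^3\ \text{ whenever }|x-y|=s. \tag{4.5}$$

Below, $N$ denotes constants depending only on $n,\sigma_0,\lambda,L$.

Put $G=As^3/16$. By (4.3) and (4.4), if $|x-p|\ge s/2$ and $|p-y|\ge s/2$, then

$$W_\kappa(x,p)+W_\kappa(p,y)\ge\Gamma(s/2)+W_\kappa(x,y)\ge2G. \tag{4.6}$$

Consider the sets of nearly optimal arrival points and departure points,

$$\mathcal A=\{p:\ W_\kappa(x,p)<G\text{ for some }x\text{ with }|x-p|>s/2\},$$

$$\mathcal D=\{p:\ W_\kappa(p,y)<G\text{ for some }y\text{ with }|p-y|>s/2\}.$$

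They are open, and by (4.6) they are disjoint.

Suppose that $\Phi_\kappa=\Phi_\kappa^{s/2}$, but that $|x_0-y_0|=s$ and $W_\kappa(x_0,y_0)\le s^3$. Choose a control from $y_0$ whose cost is at most $\Phi_\kappa(y_0)+s^3$ and whose interventions all have size at least $s/2$. Let $\theta$ be its first intervention time and $Y^+$ the state just after that intervention.

Let $X$ and $Y$ solve (2.1) from $x_0$ and $y_0$, with the noise and the process $u$ of this control, and without interventions. Let $\rho$ be the exit time of $Y$ from the ball $B(y_0,5s)$. Define $\tau$ as the smallest of

- $\rho$, $\theta$ and $1$;
- the first time that $W_\kappa(X_t,Y_t)\ge G$;
- the first time that $|X_t-Y_t|\notin(s/2,2s)$.

For small $s_0$, Itô's formula for $|Y_t-y_0|^2$ gives $E\tau\le E\rho\le Ns^2$.

Bellman's principle for $X$ gives

$$\Phi_\kappa(x_0)\le E\Big[\int_0^\tau e^{-\lambda t}f(X_t,u_t)dt+e^{-\lambda\tau}\Phi_\kappa(X_\tau)\Big].$$

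Identity (2.5) for the chosen control, with optional sampling in the term $I_0$, gives

$$\Phi_\kappa(y_0)+s^3\ge E\Big[\int_0^\tau e^{-\lambda t}f(Y_t,u_t)dt+e^{-\lambda\tau}\Phi_\kappa(Y_\tau)+e^{-\lambda\theta}W_\kappa(Y_\theta,Y^+)\Big].$$

Before $\tau$, the process $Z=Y-X$ has length between $s/2$ and $2s$, and its drift and diffusion coefficient are bounded by $2Ls$. By (4.1), (4.2) and Itô's formula, the drift of $c(X_t,Z_t)$ is therefore at most $Ns$. Hence

$$E\big[e^{-\lambda\tau}(\kappa+C(X_\tau,Y_\tau))\big]\le\kappa+C(x_0,y_0)+NsE\tau.$$

Combine these three inequalities, using $|f(X_t,u_t)-f(Y_t,u_t)|\le2Ls$ and $W_\kappa(x_0,y_0)\le s^3$. The result is

$$E\big[e^{-\lambda\tau}W_\kappa(X_\tau,Y_\tau)+e^{-\lambda\theta}W_\kappa(Y_\theta,Y^+)\big]\le Ns^3. \tag{4.7}$$

On $\{\tau=\theta\}$, the two values of $W_\kappa$ in (4.7) add up to at least $2G$, by (4.6). Since $\tau\le1$, it follows that

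$$P\big(\tau=\theta\ \text{ or }\ W_\kappa(X_\tau,Y_\tau)\ge G\big)\le Ns^3/G\le N/A.$$

Also $P(\tau=1)\le E\tau\le Ns^2$. Moreover $E|Z_\tau-Z_0|^2\le Ns^2E\tau\le Ns^4$, so $P(|Z_\tau|\notin(s/2,2s))\le Ns^2$. We conclude that

$$P(\tau=\rho)\ge1-N/A-Ns^2. \tag{4.8}$$

On $\{\tau=\rho\}$ we have $X_t\in\mathcal D$ and $Y_t\in\mathcal A$ for all $t<\rho$. On this event both processes also leave $B(y_0,2s)$ strictly before $\rho$, because $|X_\rho-y_0|\ge3s$.

Both processes start in the closed ball $\overline B(y_0,s)$. Since $\mathcal A$ and $\mathcal D$ are disjoint, one of the closed sets $\overline B(y_0,s)\setminus\mathcal D$ and $\overline B(y_0,s)\setminus\mathcal A$ has at least half the volume of the ball. Apply (KS) to $X$ in the first case and to $Y$ in the second. This gives $P(\tau=\rho)\le1-\delta$, which contradicts (4.8) when $A$ is large and $s_0$ is small. So (4.5) holds.

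**Step 3. Induction on the size.** Call $r\in(0,s_*]$ *good* if

$$\inf\{W_\kappa(x,y):\ 0<|x-y|<r\}>0.$$

Since $\kappa>0$ and $\Phi_\kappa$ is uniformly continuous, all sufficiently small $r$ are good.

If $r$ is good, Lemma 2.2 gives $\Phi_\kappa=\Phi_\kappa^r$. For $r\le s\le\min(2r,s_*)$ we then have $\Phi_\kappa=\Phi_\kappa^{s/2}$, so (4.5) gives $W_\kappa>r^3$ on pairs at distance $s$. Thus $\min(2r,s_*)$ is good.

After finitely many steps we find that $s_*$ is good. Hence $\Phi_\kappa=\Phi_\kappa^{s_*}$, and (4.5) now gives

$$W_\kappa(x,y)>|x-y|^3\quad\text{for }0<|x-y|\le s_*.$$

**Step 4. Removing the fixed cost.** Letting $\kappa\downarrow0$ in the last inequality proves a). By (4.1), $\Phi$ is Lipschitz, so b) follows from a) and (2.5). Finally,

$$\Phi\le\Phi^{s_*}\le\Phi_\kappa^{s_*}=\Phi_\kappa\downarrow\Phi.$$

Thus $\Phi=\Phi^{s_*}$, and Lemma 2.3 gives c). □

**REMARK 4.2.** Let $d$ be the distance of a Riemannian metric on $\mathbf R^n$ that is uniformly equivalent to the Euclidean one and has bounded derivatives of all orders. Let $C(x,y)=\varphi(d(x,y))$, where $\varphi$ is increasing, concave, unbounded and smooth on $(0,\infty)$, with $\varphi(r)=kr-\beta r^q$ near $0$, $\beta>0$ and $q>1$.

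Then (4.1) and (4.2) hold. The expression $\varphi(r)+\varphi(r')-\varphi(r+r')$ is nondecreasing in each variable, so $\Gamma(r)$ is at least a positive multiple of $r^q$ for small $r$. Theorem 4.1 therefore applies whenever $q<3$.

For the Euclidean metric and $q=3$ we have $\Gamma(r)=6\beta r^3$ for small $r$, and Corollary 3.3 provides a running cost with no optimal control. So the condition $\Gamma(r)/r^3\to\infty$ cannot be weakened to $\liminf_{r\to0}\Gamma(r)/r^3>0$.
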